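# Optimal Subproblem Size for Resilient Design in an Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system with $n$ components is $k$-resilient if it remains operable after any $k$ components fail. The scenario formulation of the corresponding design problem contains $\binom nk$ copies of the operating model, whereas the nested branch-and-cut method of Pfetsch and Schmitt uses one copy at a time. We determine how many copies are needed by algorithms that access the operating model only by solving subproblems with arbitrary objectives and coupling constraints. Suppose that costs are linear and nonnegative, that adding components keeps a design admissible, and that $k$ and $t$ are fixed. Then polynomially many subproblems with at most $\lceil n^{1+(k-1)/t}\rceil$ copies yield a randomized $t$-approximation. With a sufficiently small constant fraction of this number of copies, any given ratio below $t+1$ requires $2^{\Omega(n)}$ subproblems. For deterministic algorithms, the threshold is asymptotically $\binom nk/t$, so randomization lowers the exponent whenever $k,t\ge2$. For exact optimization, we determine the number of subproblems up to a factor $n^{O(k)}$, for every number of copies.

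**Keywords:** resilient design, multi-level optimization, decomposition methods, oracle complexity, scenario sampling

## 1 Introduction

Pfetsch and Schmitt [14] gave a generic method for designing systems that tolerate component failures, and applied it to water networks, trusses, and gas networks. The operation of the damaged system is described by a mixed-integer nonlinear program, the *recourse model*, which their method passes to a solver without using its structure. They compare the method with two approaches that put many copies of the recourse model into one problem, one copy for each failure scenario considered.

These approaches lie on a scale from many small subproblems to a single large one. We ask what the best generic algorithm can achieve at each point of this scale.

We identify binary vectors with subsets of $[n]:=\{1,\dots,n\}$. A set of components is *operable* if it contains the components used by some solution of the recourse model. The family $\mathcal U$ of operable sets is *up-closed*, i.e., closed under taking supersets. A *scenario* is a $k$-element subset of $[n]$. We write $\mathcal Z$ for the set of scenarios and $N:=\binom nk$ for their number. A design $x\subseteq[n]$ *survives* $z\in\mathcal Z$ if $x\setminus z\in\mathcal U$, and it is *resilient* if it survives all scenarios. Given a family $\mathcal X$ of admissible designs and costs $c(x)=\sum_{e\in x}c_e$ with $c\ge0$, the problem is

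$$\mathrm{OPT}:=\min\{c(x)\,:\,x\in\mathcal X,\ x\setminus z\in\mathcal U\ \ \forall z\in\mathcal Z\}.\tag{1}$$

This is Problem (8) of [14] with linear costs and with all components allowed to fail. Throughout, $k\ge1$ and $n\ge\max\{10,2k+2\}$.

Our results rest on the following assumptions:

1. The algorithm knows $k$, $\mathcal X$, and $c$. It learns about $\mathcal U$ only through *calls* to an oracle that solves subproblems. The *width* of the algorithm is the number of copies of the recourse model that a subproblem may contain; see Definition 1.1.
2. Only calls are counted. All other computation is free.
3. Our approximation algorithms need $\mathcal X$ to be up-closed. All lower bounds hold for $\mathcal X=2^{[n]}$ and costs in $\{0,1\}$.

### 1.1 Contribution and Outline

For fixed $k$ and fixed integers $t\ge 1$, we prove the following.

- **Randomized algorithms.** Width $\lceil n^{1+(k-1)/t}\rceil$ and $O(n^k)$ calls suffice for ratio $t$ (Theorem 2.2). For any fixed ratio below $t+1$, a width that is smaller by a suitable constant factor forces $2^{\Omega(n)}$ calls (Theorem 4.4). This lower bound is our main result.
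- **Deterministic algorithms.** Width $\lceil N/t\rceil$ suffices for ratio $t$. For fixed $\delta>0$, width $(1-\delta)N/t$ forces $2^{\Omega(n)}$ calls for any fixed ratio below $t+1$ (Theorem 4.5).
- **Exact algorithms.** For each width, we determine the number of calls up to a polynomial factor (Theorem 4.1). Even with width $2^{-k}N$, one needs $2^{n-o(n)}$ calls.

For example, let $k=5$ and allow polynomially many calls. A randomized algorithm needs width of order $n^5$ for an optimal design, $n^3$ for ratio 2, and $n^2$ for ratio 4. A deterministic algorithm needs order $n^5$ for every constant ratio.

For $k\ge2$, width $\lceil n^\gamma\rceil$, and polynomially many calls, the best randomized ratio is as follows (Corollary 4.6).

| exponent | best ratio |
|---|---|
| $0\le\gamma<1$ | between $\Omega(n^{1-\gamma}/\log n)$ and $O(n^{1-\gamma})$ |
| $\gamma=1$ | $(k-1+o(1))\ln n/\ln\ln n$ |
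| $\gamma>1$ | $\lceil (k-1)/(\gamma-1)\rceil$, and no smaller constant |

Section 1.2 discusses related work, and Section 1.3 defines the model. Section 2 contains the sampling algorithm. Section 3 shows how to hide a resilient design from all subproblems of a given width. Section 4 derives the lower bounds and shows that the main one persists, against polynomially many calls, for linear recourse models of polynomial size.

### 1.2 Literature Overview

Pfetsch and Schmitt [14] show that the linear decision version of their problem is $\Sigma_3^P$-hard if $k$ is part of the input. Poss et al. [15] give a recent classification of related robust problems. For fixed $k$, however, the linear problem lies in NP, so its position in the polynomial hierarchy does not distinguish subproblems with one copy from subproblems with $n^k$ copies. The decomposition methods that our model abstracts include the covering approach of Israeli and Wood [11] and the column-and-constraint generation of Zeng and Zhao [18].

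Oracle models have been used in robust optimization with uncertain objectives. Kämmerling and Kurtz [12] give algorithms based on an oracle for the deterministic problem. Buchheim [5] shows that polynomially many calls to a linear optimization oracle do not suffice for robust combinatorial optimization. Goerigk and Khosravi [9] give approximation guarantees for reduced sets of cost scenarios. We are not aware of earlier lower bounds that relate the approximation ratio to the number of coupled recourse copies in a call.

Our sampling algorithm adapts known ideas. Its basic estimate is the finite-class sampling bound of Blumer et al. [3]; see also Luedtke and Ahmed [13]. Repeated sampling of constraints goes back to Clarkson [6]. Covering a sample of the uncovered elements and taking the union over several rounds is the method of Demaine et al. [7] and Har-Peled et al. [10] for streaming set cover.

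The closest trade-off that we know is due to Assadi [1]. For streaming set cover with $N$ elements, the space needed for a ratio of about $t$ scales with $N^{1/t}$, up to logarithmic factors. That lower bound concerns memory, whereas our algorithms have unlimited memory and can search all designs in one call.

Our calls are a form of NP query in the sense of decision tree complexity; see Stockmeyer [16]. The deterministic adversary in Lemma 3.3 follows the usual pattern of oracle constructions [2]. Lemma 4.2 is the standard random construction of a lossless expander [17], and Section 4.4 uses a theorem of Braverman [4].

### 1.3 Generic Algorithms

**Definition 1.1.** Let $q\ge1$ be an integer. A *call of width $q$* is a problem

$$\min\{\varphi(U_1,\dots,U_a,V_1,\dots,V_b)\,:\,U_1,\dots,U_a\in\mathcal U,\ V_1,\dots,V_b\in 2^{[n]}\setminus\mathcal U\},\tag{2}$$

where $a,b\le q$ and $\varphi$ is an arbitrary function with values in $\mathbb R\cup\{\infty\}$, chosen by the algorithm. The *answer* is the lexicographically first minimizer, or "infeasible" if no feasible tuple has finite value. An algorithm has *width $q$* if all its calls do. It has *ratio $\rho$* if, on every feasible instance, it returns a resilient $x\in\mathcal X$ with $c(x)\le\rho\cdot\mathrm{OPT}$ with probability at least $2/3$.

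Equivalently, a call is an ordered list of tuples, and the answer is the first feasible tuple in the list. Calls may depend on all earlier answers. We write $T\ge1$ for a worst-case bound on their number.

Design variables, coupling constraints, and the set $\mathcal X$ can be absorbed into $\varphi$ by partial minimization. In particular, for a known family $\mathcal C\subseteq\mathcal X$ and $S\subseteq\mathcal Z$, the *restricted scenario formulation*

$$\min\{c(x)\,:\,x\in\mathcal C,\ U^z\in\mathcal U,\ U^z\subseteq x\setminus z\ \ \forall z\in S\}\tag{3}$$

is a call of width $|S|$. Testing whether a given design survives a given scenario is a call of width 1.

The model contains the three approaches compared in [14]:

- The static scenario approach solves (3) for $S=\mathcal Z$ and has width $N$.
- The dynamic scenario approach has width $q$ as long as its master problem contains at most $q$ scenarios.
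- The nested branch-and-cut method has width 1.

The coefficient vectors of the resilience inequalities in [14, Lemma 2.4] are exactly the complements of the sets outside $\mathcal U$. Thus, because of the variables $V_j$, the entire separation problem for these inequalities costs only one call, as does the adversarial problem. The model also allows subproblems in which the scenarios are variables, or in which one copy serves several scenarios, as in $K$-adaptability [8].

## 2 A Sampling Algorithm

A union of designs survives every scenario that one of them survives. We therefore collect cheap designs until every scenario is survived by one of them.

**Lemma 2.1.** *Let $\mathcal C\subseteq\mathcal X$ be known, let $d>0$ satisfy $2|\mathcal C|\le e^d$, and put $p:=1-e^{-d/q}$. Let $t\ge1$ be an integer with*

$$N p^{\,t-1}\le q.\tag{4}$$

*There is an algorithm of width $q$ with at most $6t(N+1)$ calls that either gives up or returns at most $t$ members of $\mathcal C$ whose union is resilient. If $\mathcal C$ contains a resilient design $x^*$, the algorithm gives up with probability at most $1/3$, and each returned member costs at most $c(x^*)$.*

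*Proof.* Start with $R:=\mathcal Z$. While $R\neq\emptyset$, perform the following *trial*:

1. If $|R|\le q$, let $S:=R$. Otherwise, form $S$ from $q$ independent uniform samples of $R$.
2. Solve (3). Give up if it is infeasible, and otherwise let $x$ be the solution.
3. Using at most $N$ calls, compute the set $R'\subseteq R$ of scenarios that $x$ does not survive. If $|R'|\le p|R|$, keep $x$ and replace $R$ by $R'$.

Give up if $R\ne\emptyset$ after $6t$ trials. Once $t-1$ designs have been kept, (4) gives $|R|\le q$, and the next trial empties $R$. Hence at most $t$ designs are kept, and their union is resilient once $R=\emptyset$.

Suppose that $x^*\in\mathcal C$ is resilient. Then $x^*$ is feasible in (3), so $c(x)\le c(x^*)$ in every trial. A fixed design that fails on more than $p|R|$ scenarios of $R$ survives all of $S$ with probability at most $(1-p)^q=e^{-d}$. By a union bound over $\mathcal C$, each trial keeps its design with conditional probability at least $1/2$. Without the limit on trials, their expected number is thus at most $2t$. Markov's inequality completes the proof. □

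**Theorem 2.2.** *Let $\mathcal X$ be up-closed, let $t\ge1$ be an integer, and let $q\ge n^{1+(k-1)/t}$. There is a randomized algorithm of width $q$ and ratio $t$ with at most $6t(N+1)$ calls.*

*Proof.* Apply Lemma 2.1 with $\mathcal C=\mathcal X$ and $d=n$. Since $p\le n/q$, we have $Np^{t-1}\le n^{k+t-1}/q^{t-1}\le q$. The union of the returned designs lies in $\mathcal X$ and costs at most $t\cdot\mathrm{OPT}$. □

For smaller widths, it pays to buy all cheap components in advance, since this reduces the number of candidate designs.

**Lemma 2.3.** *Let $\mathcal X$ be up-closed and $h\in\{0,\dots,n\}$. Put $d:=1+h\ln(en/h)$, with $d:=1$ if $h=0$. If $t$ satisfies (4), there is a randomized algorithm of width $q$ and ratio $t+n/(h+1)$ with at most $6t(N+1)(n+1)$ calls.*

*Proof.* Number the components so that $c_1\le\dots\le c_n$. For $j=0,\dots,n$, apply Lemma 2.1 to

$$\mathcal C_j:=\{x\in\mathcal X\,:\,[j]\subseteq x,\ |x\setminus[j]|\le h\}.$$

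This is allowed because $|\mathcal C_j|\le\sum_{i\le h}\binom ni\le e^{d-1}$. Return the cheapest union obtained.

Let $x^*$ be optimal, and let $j$ be minimal with $|x^*\setminus[j]|\le h$. If $j>0$, then $x^*$ has $h+1$ components of cost at least $c_j$. Hence $c([j])\le n\cdot\mathrm{OPT}/(h+1)$, which also holds for $j=0$. The design $x^*\cup[j]$ is resilient and lies in $\mathcal C_j$. With probability at least $2/3$, the run for this $j$ therefore returns at most $t$ designs, each of which spends at most $\mathrm{OPT}$ outside $[j]$. □

## 3 Hiding a Resilient Design

Our hard instances contain $M$ cheap candidate designs. Candidate $i$ has an unknown set $B_i\subseteq\mathcal Z$ of scenarios on which it fails, and this set is empty for one candidate. Although a call may search all candidates, the feasibility of any single tuple will depend on only a few of them.

**Definition 3.1.** For each $B=(B_1,\dots,B_M)$ with $B_i\subseteq\mathcal Z$, let $\mathcal U(B)$ be an up-closed family. This construction is *$t$-local* if each $U\subseteq[n]$ has a set $I(U)\subseteq[M]$ of at most $t$ indices such that:

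- if $I(U)=\emptyset$, then whether $U\in\mathcal U(B)$ does not depend on $B$;
- otherwise, there is a scenario $z(U)$ such that, for all $B$,
$$U\in\mathcal U(B)\iff z(U)\notin B_i\text{ for some }i\in I(U).$$

A tuple $\tau=(U_1,\dots,U_a,V_1,\dots,V_b)$ *touches* the indices in the sets $I(U_j)$ and $I(V_j)$. We put $S(\tau):=\{z(U_j):I(U_j)\ne\emptyset\}$. For width $q$, a tuple touches at most $2qt$ indices, and $|S(\tau)|\le q$. We write $B^i$ for $B$ with $B_i$ replaced by $\emptyset$.

**Lemma 3.2.** *Consider a $t$-local construction and an algorithm of width $q$ with at most $T$ calls. To each design $x$, assign a set $J(x)\subseteq[M]$ with $|J(x)|\le t$. Let $B_1,\dots,B_M$ be independent random sets such that, for some $\theta>0$,*

$$\Pr[B_i\cap S=\emptyset]\ge\theta\qquad\text{for all }i\text{ and all }S\subseteq\mathcal Z\text{ with }|S|\le q.$$

*Choose $i\in[M]$ uniformly and independently, and let $x$ be the output on $\mathcal U(B^i)$. Then*

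$$\Pr[i\in J(x)]\le\frac{t(2qT+1)}{\theta M}.$$

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. Regard the output $x$ as a last step of the run, which touches the indices in $J(x)$. Every run then touches at most $t(2qT+1)$ indices. We claim that, for each fixed $i$,

$$\Pr[\text{the run on }B\text{ touches }i]\ \ge\ \theta\cdot\Pr[\text{the run on }B^i\text{ touches }i].\tag{5}$$

Summing (5) over $i$ proves the lemma.

Condition on all $B_j$ with $j\ne i$. This determines the run on $B^i$. Suppose that this run touches $i$, for the first time in step $\ell$. Let $S:=S(\tau)$ if step $\ell$ is a call with answer $\tau$, and let $S:=\emptyset$ if it is the output. The set $S$ does not depend on $B_i$, so $B_i\cap S=\emptyset$ with probability at least $\theta$. It suffices to show that the run on $B$ touches $i$ in this event.

Assume that it does not. Then every tuple returned in the run on $B$ is also feasible for $B^i$. Conversely, every tuple returned in the run on $B^i$ up to and including step $\ell$ is feasible for $B$. Before step $\ell$, this holds because $i$ is not touched. In step $\ell$, the sets $U_j$ remain operable because $B_i\cap S=\emptyset$, and the sets $V_j$ remain inoperable because $\mathcal U(B)\subseteq\mathcal U(B^i)$.

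Suppose that the two runs agree before some call among the first $\ell$ steps. They then submit the same list, and a tuple returned in either run is feasible in the other. Since the first feasible tuple is returned, the answers coincide. By induction, the runs agree up to and including step $\ell$. Thus the run on $B$ touches $i$, a contradiction. □

Against a deterministic algorithm, one can make each candidate that it meets fail on almost all scenarios.

**Lemma 3.3.** *Consider a $t$-local construction and a deterministic algorithm of width $q$ with at most $T$ calls. There are $I_0\subseteq[M]$ with $|I_0|\le2qtT$ and sets $B_i$, $i\in I_0$, with $|\mathcal Z\setminus B_i|\le q$, such that the output is the same for all choices of the remaining sets $B_i$.*

*Proof.* Starting from $I_0=\emptyset$, we fix sets $B_i$ so that all completions give the same answers to the calls made so far. Consider the next call. If no tuple in its list is feasible for any completion, the answer is "infeasible" for all completions.

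Otherwise, let $\tau$ be the first tuple that is feasible for some completion $B'$. For every $i\notin I_0$ touched by $\tau$, fix

$$B_i:=B_i'\cup(\mathcal Z\setminus S(\tau))$$

and add $i$ to $I_0$. All indices touched by $\tau$ are now fixed. Compared with $B'$, the sets $U_j$ in $\tau$ stay operable because no scenario of $S(\tau)$ was added. The sets $V_j$ stay inoperable because no scenario was removed. Hence $\tau$ is feasible for every completion, while no earlier tuple is. Each call adds at most $2qt$ indices to $I_0$. □

## 4 Lower Bounds

### 4.1 Exact Optimization

For exact optimization, one bad scenario per candidate is enough.

**Theorem 4.1.** *Let $q<N$, and let $s$ be the smallest integer with $s\ge n/2$ and $\binom sk>q$. There is a deterministic algorithm of width $q$ that solves (1) with at most $n^{k+1}\binom ns$ calls. Every randomized algorithm of width $q$ and ratio 1 has*

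$$T\ \ge\ \frac{1}{5n^{4k+2}}\binom ns,$$

*even for $\mathcal X=2^{[n]}$ and unit costs.*

*Proof.* We begin with the upper bound. If $s=\lceil n/2\rceil$, testing every design against every scenario takes $2^nN\le n^{k+1}\binom ns$ calls.

Otherwise, $q\ge\binom{s-1}k$. One call minimizes $c(x)$ over all $x\in\mathcal X$ and operable sets $U_1,\dots,U_q\subseteq x$ such that each scenario is disjoint from some $U_j$. Every such $x$ is resilient, and every resilient design in $\mathcal X$ with fewer than $s$ components is feasible in this call. There are at most $(n-1)\binom ns$ designs with at least $s$ components, and we test each of them with $N$ calls.

For the lower bound, take a maximal family $D_1,\dots,D_M$ of $s$-sets with $|D_i\setminus D_j|\ge k+2$ for $i\ne j$. Each member excludes at most $\sum_{r\le k+1}\binom sr\binom{n-s}r\le n^{2k+2}$ sets, including itself. Hence $M\ge\binom ns/n^{2k+2}$. Define

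$$\mathcal U(B):=\{U:|U|>s-k\}\ \cup\ \{D_i\setminus z\,:\,i\in[M],\ z\in\mathcal Z\setminus B_i,\ z\subseteq D_i\}.$$

This family is up-closed. An $(s-k)$-set lies in at most one $D_i$, so the construction is 1-local.

No design with fewer than $s$ components is resilient. If $x$ is resilient and $|x|=s$, then each $(s-k)$-subset of $x$ lies in some $D_i$. Two such subsets that differ by one exchange share $s-k-1$ elements, so they lie in the same $D_i$. All these subsets are connected by exchanges, and therefore $x=D_i$ for some $i$. Moreover, $D_i$ is resilient if and only if $B_i$ contains no subset of $D_i$.

Let each $B_i$ consist of one independent uniformly random $k$-subset of $D_i$. Then $D_i$ is the unique optimum for $B^i$. Apply Lemma 3.2 with $J(x):=\{i:x=D_i\}$ and $\theta:=n^{-k}\le1-q/\binom sk$. This gives $2/3\le(2qT+1)n^k/M\le3n^{2k}T/M$, and the bound follows. □

*Remark 1.* For fixed $k$ and $q=\lfloor\kappa N\rfloor$ with fixed $0<\kappa<1$, the optimal number of calls is

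$$2^{(H(\max\{1/2,\ \kappa^{1/k}\})+o(1))\,n},$$

where $H$ is the binary entropy function. In particular, up to $\kappa=2^{-k}$, no generic algorithm improves on the exponent of complete enumeration.

### 4.2 Approximate Optimization

To exclude ratios below $t+1$, we need two properties. Any $t+1$ candidates together must be expensive, and any $t$ candidates other than the hidden one must fail on a common scenario.

Let $\varepsilon\in(0,1/2]$, and let $t,s\ge1$ be integers. Let $Q$ be the smallest power of two with $Q\ge4^{1/\varepsilon}t$, and put

$$P:=[s]\times[Q],\qquad M:=2^s,\qquad L:=(1-\varepsilon)(t+1)s.$$

**Lemma 4.2.** *There are sets $D_1,\dots,D_M\subseteq P$ of size $s$ such that the union of any $t+1$ of them, with distinct indices, has more than $L$ elements.*

*Proof.* Let each $D_i$ contain one independent uniformly random element of each row $\{r\}\times[Q]$. Fix $t+1$ indices and reveal their $w:=(t+1)s$ elements one at a time. Each repeats an earlier element with conditional probability at most $t/Q$. A union of size at most $L$ requires at least $\varepsilon w$ repetitions. This has probability at most $2^w(t/Q)^{\varepsilon w}\le2^{-w}$. There are fewer than $M^{t+1}=2^w$ sets of $t+1$ indices, so a union bound proves the claim. □

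Fix such sets, and suppose that $Qs\le n/2$. Identify $P$ with a subset of $[n]$ and let $K:=[n]\setminus P$. Components in $K$ have cost 0, components in $P$ have cost 1, and $\mathcal X:=2^{[n]}$. Let $U\in\mathcal U(B)$ if and only if one of the following holds:

- (U1) $|K\setminus U|<k$;
- (U2) $|K\setminus U|=k$ and $c(U)>L$;
- (U3) $|K\setminus U|=k$, and there is an $i$ with $D_i\subseteq U$ and $K\setminus U\notin B_i$.

Thus the free components already tolerate $k-1$ failures, and the task is to buy protection against one more. Put

$$J(x):=\{i:D_i\subseteq x\}\ \text{ if }c(x)\le L,\qquad J(x):=\emptyset\ \text{ otherwise.}$$

Lemma 4.2 gives $|J(x)|\le t$.

**Lemma 4.3.** *This construction is $t$-local and has the following properties.*

1. *If $B_i=\emptyset$ for some $i$, then $\mathrm{OPT}\le s$.*
2. *If $c(x)\le L$ and some scenario $z\subseteq K$ lies in $B_j$ for all $j\in J(x)$, then $x$ is not resilient.*

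*Proof.* Adding an element of $P$ to $U$ preserves each of (U1)–(U3). Adding a new element of $K$ to an operable set yields (U1). Hence $\mathcal U(B)$ is up-closed. The status of $U$ can depend on $B$ only if $|K\setminus U|=k$ and $c(U)\le L$. In this case, take $I(U):=J(U)$ and $z(U):=K\setminus U$. This shows locality.

If $B_i=\emptyset$, then $K\cup D_i$ survives each scenario $z\not\subseteq K$ by (U1) and each scenario $z\subseteq K$ by (U3). Its cost is $s$.

For the second property, let $U:=x\setminus z$, so that $K\setminus U\supseteq z$. If this inclusion is strict, none of the three conditions holds. Otherwise, (U1) fails because $|z|=k$, (U2) fails because $c(U)\le L$, and (U3) fails by the choice of $z$. □

We can now prove that the width in Theorem 2.2 is optimal up to a constant factor when $k$ and $t$ are fixed. We allow $t$ to grow with $n$, as this is needed in Section 4.3.

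**Theorem 4.4.** *For every $k\ge1$ and $\varepsilon\in(0,1/2]$ there is $\eta>0$ such that the following holds for all integers $t\ge1$. If*

$$q\ \le\ \frac{\eta\, n^{1+(k-1)/t}}{t\ln(2t)},\tag{6}$$

*then every randomized algorithm of width $q$ and ratio $(1-\varepsilon)(t+1)$ has*

$$T\ \ge\ \frac{2^{\eta n/t}}{6n^{k+1}},$$

*even for $\mathcal X=2^{[n]}$ and costs in $\{0,1\}$.*

*Proof.* Let $A:=2\cdot4^{1/\varepsilon}$, so that $16t\le Q\le At$, and put $\eta:=1/(32A(2k)^k)$. If $n<2Q$, the claimed bound is below 1. Otherwise, use the construction with $s:=\lfloor n/(2Q)\rfloor$. Then

$$\frac n{4At}\le s\le\frac n{32t},\qquad |K|\ge\frac n2\ge k+1.$$

The number $N_K:=\binom{|K|}k$ of scenarios contained in $K$ satisfies $N_K\ge n/2$ and $N_K\ge(n/(2k))^k$. Put each of these scenarios into each $B_i$ independently with probability

$$p:=\Big(\frac n{4N_K}\Big)^{1/t}\ \le\ (2k)^k\,n^{-(k-1)/t}.$$

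*Common failures.* Call $B$ *good* if $B_{j_1}\cap\dots\cap B_{j_t}\neq\emptyset$ for all $j_1,\dots,j_t\in[M]$, with repetitions allowed. A union bound gives

$$\Pr[B\text{ is not good}]\le M^t(1-p^t)^{N_K}\le2^{n/32}e^{-n/4}\le e^{-n/5}.$$

*Surviving $q$ scenarios.* The hypothesis of Lemma 3.2 holds with $\theta:=(1-p)^q$. Since $N_K\ge n/2$, we have $p\le2^{-1/t}\le1-1/(2t)$. The function $y\mapsto-\ln(1-y)/y$ is increasing on $(0,1)$, and $1-1/(2t)\ge1/2$. Therefore $-\ln(1-p)\le2p\ln(2t)$. Using (6), we obtain

$$\ln\frac1\theta\ \le\ 2pq\ln(2t)\ \le\ 2(2k)^k\eta\,\frac nt\ \le\ 8A(2k)^k\eta\, s\ =\ \frac s4.$$

It follows that $\theta M\ge2^{s/2}\ge2^{\eta n/t}$.

*The success probability.* Choose $i$ uniformly, and let $x$ be the output on $\mathcal U(B^i)$. By Lemma 4.3, $\mathrm{OPT}\le s$, so success requires that $x$ is resilient and $c(x)\le L$. If $B$ is good and $i\notin J(x)$, some scenario in $K$ lies in $B^i_j=B_j$ for all $j\in J(x)$. Lemma 4.3 then excludes success.

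We have $t\le n$, and (6) implies $q\le n^k$. Lemma 3.2 thus gives

$$\Pr[x\text{ is resilient and }c(x)\le L]\ \le\ e^{-n/5}+3n^{k+1}T\,2^{-\eta n/t}.\tag{7}$$

The left-hand side is at least $2/3$, and $e^{-n/5}\le1/6$. This proves the theorem. □

The same construction shows that the saving in Theorem 2.2 requires randomization.

**Theorem 4.5.** *Fix $k,t\ge1$, $\varepsilon\in(0,1/2]$, and $\delta\in(0,1)$.*

1. *If $\mathcal X$ is up-closed and $q\ge N/t$, a deterministic algorithm of width $q$ attains ratio $t$ with at most $t$ calls.*
2. *If $q\le(1-\delta)N/t$, every deterministic algorithm of width $q$ and ratio $(1-\varepsilon)(t+1)$ needs $2^{\Omega(n)}$ calls, even for $\mathcal X=2^{[n]}$ and costs in $\{0,1\}$.*

*Proof.* For the first statement, partition $\mathcal Z$ into at most $t$ sets of size at most $q$. Solve (3) with $\mathcal C=\mathcal X$ for each set, and return the union of the solutions.

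For the second statement, let $n$ be large and use the construction with $s:=\lfloor\delta n/(2kQ)\rfloor$. The fraction of scenarios that meet $P$ is at most $k|P|/n\le\delta/2$. Thus $K$ contains more than $tq$ scenarios.

Suppose that $2qtT+t<2^s$. Let $I_0$, the sets $B_i$ for $i\in I_0$, and the output $x$ be as in Lemma 3.3. Choose $i\notin I_0\cup J(x)$, set $B_i:=\emptyset$, and set $B_j:=\mathcal Z$ for all other $j\notin I_0$. Then $\mathrm{OPT}\le s$. Each $B_j$ with $j\in J(x)$ omits at most $q$ scenarios, so some scenario in $K$ lies in all of these sets. By Lemma 4.3, either $c(x)>L$ or $x$ is not resilient, which contradicts the assumed ratio. Hence $2qtT+t\ge2^s$, where $s=\Omega(n)$ and $q\le n^k$. □

*Remark 2.* Theorem 4.5 covers every deterministic rule in our model for adding and deleting scenarios in the dynamic scenario approach. This includes rules that solve the adversarial problem exactly. If the master problem holds $o(n^k)$ scenarios, no such rule guarantees a constant ratio with $2^{o(n)}$ calls.

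### 4.3 The Trade-Off Between Width and Ratio

We now combine the upper and lower bounds.

**Corollary 4.6.** *Fix $k\ge2$ and $\gamma\ge0$. Consider randomized algorithms of width $q=\lceil n^\gamma\rceil$ with polynomially many calls, on instances with up-closed $\mathcal X$, as $n\to\infty$.*

1. *If $\gamma>1$, ratio $\lceil(k-1)/(\gamma-1)\rceil$ is attainable, and no smaller constant ratio is.*
2. *If $\gamma=1$, ratio $(k-1+o(1))\ln n/\ln\ln n$ is attainable, and $k-1$ cannot be replaced by a smaller constant.*
3. *If $\gamma<1$, ratio $(2+o(1))n/q$ is attainable. Every attainable ratio is $\Omega(n/(q\ln n))$, with a constant depending on $k$ and on the degree of the polynomial.*

*Proof.* Let $\gamma>1$ and $\rho:=\lceil(k-1)/(\gamma-1)\rceil$. Theorem 2.2 gives ratio $\rho$. If $\rho\ge2$, then $t:=\rho-1$ satisfies $\gamma<1+(k-1)/t$. For every fixed $\varepsilon$, Condition (6) thus holds for large $n$, and Theorem 4.4 excludes ratio $(1-\varepsilon)\rho$.

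Let $\gamma=1$. Apply Lemma 2.3 with $h:=\lceil n(\ln\ln n)^2/\ln n\rceil$. Then $n/(h+1)=o(\ln n/\ln\ln n)$ and $p\le d/n=(\ln n)^{-1+o(1)}$. Condition (4) holds for

$$t:=1+\Big\lceil\frac{(k-1)\ln n}{\ln(n/d)}\Big\rceil=(k-1+o(1))\frac{\ln n}{\ln\ln n}.$$

For the lower bound, fix $\varepsilon$ and take $t:=\lfloor(1-\varepsilon)(k-1)\ln n/\ln\ln n\rfloor$. Then $n^{(k-1)/t}\ge(\ln n)^{1/(1-\varepsilon)}$, while $t\ln(2t)=O(\ln n)$. Hence (6) holds for large $n$, and ratio $(1-\varepsilon)(t+1)$ requires $2^{\Omega(n/\ln n)}$ calls.

Let $\gamma<1$. Apply Lemma 2.3 with $h:=\lfloor q/2\rfloor$. Then $n/(h+1)\le2n/q$ and $e^{d/q}\le e\sqrt{2en/q}$. Condition (4) holds for $t:=1+\lceil e^{d/q}\ln N\rceil=o(n/q)$.

For the lower bound, suppose that $T\le n^a$, and let $\eta$ be as in Theorem 4.4 for $\varepsilon=1/2$. Take

$$t:=\Big\lfloor\frac{\eta n}{2(a+k+2)\,q\ln n}\Big\rfloor.$$

For large $n$ we have $1\le t\le n/2$, so (6) holds. Moreover, $2^{\eta n/t}\ge n^{a+k+2}$. Theorem 4.4 therefore excludes ratio $(t+1)/2$. □

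### 4.4 Recourse Models of Polynomial Size

The random instances of Theorem 4.4 have exponentially long descriptions. This is unnecessary if the algorithm makes polynomially many calls. As before, the calls concern only the components, so auxiliary variables of the recourse model are not visible to the algorithm.

We use two known facts.

- (F1) For all $r$ and $\ell$, there is an $r$-wise independent distribution on $2^\ell$ unbiased bits such that, for every outcome, a circuit of size polynomial in $r$ and $\ell$ computes each bit from its index. One takes a fixed coordinate of the values of a random polynomial of degree less than $r$ over $\mathbb F_{2^\ell}$; see [17].
- (F2) For every depth $\Delta$ there is a constant $C$ such that the following holds for large $\sigma$. The acceptance probability of an unbounded fan-in Boolean circuit of depth $\Delta$ and size at most $\sigma$ changes by at most $1/3$ when uniform input bits are replaced by $(\log\sigma)^C$-wise independent unbiased bits [4].

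**Proposition 4.7.** *Fix $k$, $t$, $\varepsilon$ as in Theorem 4.4, and fix $a\ge0$. Let $n$ be large and let $q$ satisfy (6). No randomized algorithm of width $q$ with at most $n^a$ calls has ratio $(1-\varepsilon)(t+1)$, even if the recourse model is a linear system in binary variables, including auxiliary ones, of size at most $n^b$. Here $b$ depends only on $a$ and $k$.*

*Proof.* We use the parameters from the proof of Theorem 4.4. Since $Q$ is a power of two, the sets in Lemma 4.2 can be generated from unbiased bits. Each event in the proof of that lemma depends on $O(n)$ bits. By (F1), we can therefore choose the sets so that a circuit of polynomial size computes $j\mapsto D_j$.

For each $j$ and each scenario $z\subseteq K$, take $2n$ unbiased bits, and put $z$ into $B_j$ if they encode an integer below $p\,2^{2n}$. This changes the distribution of $B$ by at most $MN2^{-2n}=o(1)$ in total variation. The derivation of (7) does not use the ratio of the algorithm. Hence the event $E$ that the output on $B^i$ is resilient and costs at most $L$ has probability $o(1)$.

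Fix $i$ and the random choices of the algorithm. Each statement $z\in B_j$ is computed from the bits by a circuit of depth two and size $2^{O(n)}$. The event $E$ is a disjunction over the at most $2^{O(nqT)}$ sequences of answers that lead to an output of cost at most $L$. Each sequence contributes the conjunction of the following conditions:

- every returned tuple is feasible;
- every tuple preceding it in its list is infeasible, as are all tuples in lists answered by "infeasible";
- the output survives every scenario.

Thus $E$ is computed by a circuit whose depth is an absolute constant and whose size is $2^{O(n^{a+k+1})}$. By (F2), we may draw the bits from (F1), with $\ell=O(n)$ and $r=n^{O(a+k)}$, and the overall probability of $E$ remains at most $1/3+o(1)$. For some outcome of these bits and some $i$, the algorithm therefore succeeds with probability less than $2/3$.

For this outcome, a circuit of size $n^{O(a+k)}$ checks (U1)–(U3), given $U$ and $s$ auxiliary bits that encode the index in (U3). Introduce a binary variable for each gate, describe each gate by linear inequalities, and fix the output to 1. This is the required recourse model. □

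## 5 Conclusion

For fixed $k$ and $t$, up-closed design sets, and nonnegative linear costs, randomized generic algorithms need subproblems with $\Theta(n^{1+(k-1)/t})$ copies of the recourse model to reach ratio $t$ with polynomially many calls. Restricted scenario formulations on sampled scenarios attain this bound. Deterministic algorithms, including the nested and dynamic methods of [14], need asymptotically $\binom nk/t$ copies.

These are worst-case statements about oracle access. They are consistent with the good performance of the nested method reported in [14], and they do not restrict algorithms that inspect the constraints of the recourse model or exploit its convexity. It remains open to close the logarithmic gap in Corollary 4.6 for $\gamma<1$. It would also be useful to know whether the physical laws governing water networks, trusses, or gas networks permit smaller subproblems.

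## References

[1] S. Assadi. Tight space-approximation tradeoff for the multi-pass streaming set cover problem. In *Proc. PODS*, 2017.

[2] T. Baker, J. Gill, and R. Solovay. Relativizations of the P =? NP question. *SIAM Journal on Computing*, 4(4):431–442, 1975.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

[4] M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *Journal of the ACM*, 57(5):28, 2010.

[5] C. Buchheim. A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization. *Discrete Applied Mathematics*, 285:591–593, 2020.

[6] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

[7] E. D. Demaine, P. Indyk, S. Mahabadi, and A. Vakilian. On streaming and communication complexity of the set cover problem. In *Proc. DISC*, 2014.

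[8] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. K-adaptability in two-stage robust binary programming. *Operations Research*, 63(4):877–891, 2015.

[9] M. Goerigk and M. Khosravi. Optimal scenario reduction for one- and two-stage robust optimization with discrete uncertainty in the objective. *European Journal of Operational Research*, 310(2):529–551, 2023.

[10] S. Har-Peled, P. Indyk, S. Mahabadi, and A. Vakilian. Towards tight bounds for the streaming set cover problem. In *Proc. PODS*, 2016.

[11] E. Israeli and R. K. Wood. Shortest-path network interdiction. *Networks*, 40(2):97–111, 2002.

[12] N. Kämmerling and J. Kurtz. Oracle-based algorithms for binary two-stage robust optimization. *arXiv preprint 1905.05257*, 2019.

[13] J. Luedtke and S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization*, 19(2):674–699, 2008.

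[14] M. E. Pfetsch and A. Schmitt. A generic optimization framework for resilient systems. Preprint, TU Darmstadt, May 27, 2021.

[15] M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. *arXiv preprint 2608.21574*, 2026.

[16] L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14(4):849–861, 1985.

[17] S. P. Vadhan. Pseudorandomness. *Foundations and Trends in Theoretical Computer Science*, 7(1–3):1–336, 2012.

[18] B. Zeng and L. Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters*, 41(5):457–461, 2013.
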